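# Non-convergent MCMC trains fully connected Boltzmann machines in polynomial time: only the data need to mix

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a fully connected Boltzmann machine, trained with short Markov chains started from noise, converges to the Ising model that produced the data. Convergence holds from any initial parameters and takes polynomial time. The only mixing assumption concerns the data: their model has strong spatial mixing on a graph of subexponential growth, which the machine does not know. This covers the lattice ferromagnet at all temperatures above the critical one, in every dimension. The models visited during training need only have bounded width, and may be exponentially slow or NP-hard to sample. For $N$ spins, chains of $O(\log N)$ sweeps with a randomized length recover the parameters, and make both the generated distribution and the Gibbs distribution of the machine accurate in total variation. Chains of fixed polynomial length and persistent chains also work, and a weaker guarantee holds at the critical point. The proof shows that the gradient computed in *any* metastable state points towards the true parameters, in a norm that counts long-range couplings twice.

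## 1 Introduction

The Boltzmann machine (Ackley et al., 1985) is the prototype of Energy-Based Models (EBMs). Its learning rule compares the correlations of the data with those of samples drawn by Markov chain Monte Carlo (MCMC). The rule follows the likelihood gradient only if the chains reach equilibrium, which can take exponential time. Yet short chains started from noise work well in practice (Nijkamp et al., 2019; Decelle et al., 2021; Muntoni et al., 2021).

Agoritsas et al. (2023) explained part of this success. *If* the training reaches a fixed point, then repeating the training protocol generates samples with the right moments. Their result does not say whether a fixed point exists or is reached, whether other observables are right, or whether the learned couplings are close to the true ones. Their experiments on the two-dimensional Ising model, just above the critical temperature, suggest positive answers. Out-of-equilibrium training has since been studied in a solvable spherical machine (Tulinski et al., 2026).

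Convergence proofs for MCMC training control the mixing of every model that the training might visit. This is so for stochastic approximation (Younes, 1999; Atchadé et al., 2017) and for the analyses of data-initialized chains by Jiang et al. (2018) and Glaser et al. (2024). The closest earlier result is that of Domke (2015), who obtains polynomial time by projecting onto a convex set of rapidly mixing parameters. His explicit sets contain the square-lattice ferromagnet only up to $\beta\approx1/4$, whereas $\beta_c\approx0.4407$.

Other algorithms learn Ising couplings efficiently from full samples (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017). The Boltzmann rule sees only first and second moments, and inverting those is intractable in general (Bresler et al., 2014; Montanari, 2015). Some assumption on the data is therefore needed.

Here we show that an assumption on the data is also enough. If they come from a spatially mixing lattice model, short-run training of the fully connected machine converges globally to the right parameters and the right distribution. We start from a known fact: a chain reaches local equilibrium long before it mixes (Holley, 1971; Liu et al., 2024). Jayakumar et al. (2024) used local equilibrium to learn from metastable *data*. In our setting the *model* samples are metastable, and their moments can be macroscopically wrong. The new step is to show that they nevertheless push the parameters in a good direction. We first derive this inequality, and then apply it to the training in the paramagnetic phase and at the critical point.

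## 2 Preliminaries: Short-run training of the Boltzmann machine

Let $x\in\{\pm1\}^N$, and let $m=\langle x\rangle_{\mathcal D}$ be the mean of the data. We use centered features (Montavon & Müller, 2012):
$$
\phi_i=x_i-m_i,\qquad \phi_{ij}=\phi_i\phi_j\ \ (i<j),\qquad p_\theta(x)\propto e^{\theta\cdot\phi(x)},\qquad \theta=(h,J). \tag{1}
$$
For $m=0$ this is the textbook machine. The index $a$ runs over all sites and all pairs, and $J$ is also viewed as a symmetric matrix with zero diagonal. The parameters are kept in the set of models of width at most $\lambda$,
$$
\Theta_\lambda=\Big\{\theta:\ |h_i|+\sum_j|J_{ij}|\le\lambda\ \text{ for all } i\Big\}. \tag{2}
$$
The local fields $H_i^\theta=h_i+\sum_jJ_{ij}\phi_j$ are then bounded by $2\lambda$. The constant $\lambda$ is arbitrary. For large $\lambda$, the set contains exponentially slow models, and also NP-hard ones (Sly & Sun, 2014).

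Sampling uses the heat-bath dynamics: each spin is redrawn at rate one, with mean $\tanh H_i^\theta$. The sampling time $k$ thus counts sweeps, and $p_k$ denotes the law at time $k$. At training step $t$ we run one chain with parameters $\theta_t$, obtain a sample $X_t$, and set
$$
\theta_{t+1}=\Pi\big[\theta_t+\gamma\big(\langle\phi\rangle_{\mathcal D}-\phi(X_t)\big)\big]. \tag{3}
$$
Here $\Pi$ is the Euclidean projection onto $\Theta_\lambda$ and $0<\gamma\le1$. The initial law $p_0$ of each chain is arbitrary and may depend on the past. Uniform noise is the main example. We write $\bar p_t$ for the law of $X_t$ given the past.

We consider two rules for the chain length, each with an error scale $\varepsilon_s$.

* **(R)** The length is drawn independently from a positive density $\nu$ on $[0,\infty)$ whose logarithm is $\zeta$-Lipschitz. We put $\varepsilon_s=N\nu(0)$. For $\nu(k)\propto e^{-\zeta|k-K|}$, the length is $K$ up to a jitter of order $1/\zeta$, and $\varepsilon_s\le\zeta Ne^{-\zeta K}$.
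* **(F)** The length $k$ is fixed. We put $\varepsilon_s=N^{3/2}k^{-1/2}$.

The data are compared with a model $q=p_{\theta^*}$, where $\theta^*\in\Theta_{\lambda/2}$, through the Euclidean moment error
$$
\Delta=\big|\langle\phi\rangle_{\mathcal D}-\langle\phi\rangle_q\big|.
$$
For $M$ independent samples from $q$, one has $\mathbb E\Delta^2=O(N^2/M)$. We make two assumptions on $q$.

* **(G) Subexponential growth.** $J^*$ is supported on the edges of a graph $G$, with distance $d$, whose balls of radius $\ell$ have at most $V(\ell)$ sites, and $\log V(\ell)=o(\ell)$.
* **(SM) Strong spatial mixing.** For all $i\ne j$ and every pinning $\xi$ of any set of other spins,
$$
\big|\langle x_i\mid\xi,x_j=1\rangle_q-\langle x_i\mid\xi,x_j=-1\rangle_q\big|\le\kappa e^{-\alpha d(i,j)}.
$$

Both hold, uniformly in $N$, for the nearest-neighbor ferromagnet on a box or torus of any fixed dimension, at any $\beta<\beta_c$ and with arbitrary fields. Indeed, the influence in (SM) is at most twice the zero-field correlation (Ding et al., 2023, Theorem 1.1), which decays exponentially (Aizenman et al., 1987).

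The algorithm does not use $G$. Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda,V,\kappa,\alpha$.

## 3 Finite-time sampling: Local equilibrium and the direction of the gradient

For a set $B$ of sites, let $p^B$ be the conditional law of $x_B$ given the other spins. With $D(\cdot\|\cdot)$ the relative entropy, define
$$
D_B(p\|p')=\big\langle D(p^B\|p'^B)\big\rangle_p,\qquad \sigma_\theta(p)=\sum_iD_{\{i\}}(p\|p_\theta).
$$
The chain rule gives $D_B\le D$. The quantity $\sigma_\theta$ measures the distance from local equilibrium.

The master equation reads $\dot p(x)=\sum_ip(x_{-i})\,(p_\theta^i-p^i)(x_i)$. It gives
$$
-\frac{\mathrm d}{\mathrm dk}D(p_k\|p_\theta)=\sum_i\big\langle D(p_k^i\|p_\theta^i)+D(p_\theta^i\|p_k^i)\big\rangle_{p_k}\ge\sigma_\theta(p_k). \tag{4}
$$
Since $D(p_0\|p_\theta)\le CN$, the time integral of $\sigma_\theta(p_k)$ is at most $CN$, whatever the mixing time. Local equilibrium also extends from sites to blocks.

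**Lemma 3.1.** *For $\theta\in\Theta_\lambda$, any $p$, and any partition of the sites into blocks of size at most $b$,*
$$
\sum_BD_B(p\|p_\theta)\le e^{\lambda b}\sigma_\theta(p). \tag{5}
$$

*Proof.* The measure $p_\theta^B$ is a product measure reweighted by $\exp\sum_{i<j\in B}J_{ij}x_ix_j$, and the exponent has oscillation at most $\lambda b$. Entropy tensorizes with constant one for product measures. By the Holley–Stroock perturbation argument, the reweighting multiplies this constant by at most $e^{\lambda b}$ (Caputo et al., 2015). Hence $D_B\le e^{\lambda b}\sum_{i\in B}D_{\{i\}}$, and we sum over $B$. ∎

Local equilibrium does not make the gradient accurate. As an illustration, take uniform data, so that $\theta^*=0$, and a machine with $J_{ij}=10/N$ and $h_i=6$. It has a metastable state of magnetization $s=\tanh(10s+6)\approx-1$. In this state $\theta\cdot\langle\phi\rangle\approx N(5s^2+6s)<0$, so the gradient step moves $\theta$ *away* from $\theta^*$. But if the couplings are counted twice, the product becomes
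$$
Ns(10s+6)=Ns\,\mathrm{artanh}\,s>0,
$$
and its sign follows from local equilibrium alone. For correlated data, we shall count distant pairs twice and nearby pairs once.

To define the weights, fix a scale $L\ge1$. Under (G) there is a random partition $\mathcal B$ into blocks of size at most $V(2L)$ such that the block $B(i)$ containing $i$ satisfies
$$
\mathbb P\big[d(i,B(i)^c)\le\ell\big]\le\ell\,\eta_L,\qquad \eta_L=\frac{2(1+\log V(3L))}{L}\xrightarrow[L\to\infty]{}0 \tag{6}
$$
(Appendix A). Let $w_a\in[1,2]$ be the expected number of blocks that meet $a$. Put $(u,v)_w=\sum_aw_au_av_a$, with norm $|\cdot|_w$. These weights enter only the analysis.

Now fix $\theta\in\Theta_\lambda$ and any distribution $p$, and abbreviate
$$
\delta=\theta-\theta^*,\quad A=J-J^*,\quad U=\delta\cdot\phi,\quad D=D(p\|q),\quad\sigma=\sigma_\theta(p).
$$
The absolute row sums of $A$, and hence $\|A\|_{\rm op}$, are at most $2\lambda$. We also put $z=x-\langle x\rangle_q$ and $e=\langle x\rangle_q-m$, so that $\phi_i=z_i+e_i$ and $|e|\le\Delta$.

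Let $T_B=\sum_{a\cap B\ne\emptyset}\delta_a\phi_a$ be the part of $U$ that involves $B$. Then $\mathbb E_{\mathcal B}\sum_BT_B=(\delta,\phi)_w$. Define the functions
$$
R=\sum_{B\in\mathcal B}\langle T_B\rangle_{q^B},\qquad \bar R=\mathbb E_{\mathcal B}R.
$$
Since $U-T_B$ does not depend on $x_B$, we have the exact identity
$$
(\delta,\langle\phi\rangle_p-\langle\phi\rangle_q)_w=\mathbb E_{\mathcal B}\sum_B\big\langle\langle U\rangle_{p^B}-\langle U\rangle_{q^B}\big\rangle_p+\langle\bar R\rangle_p-\langle\bar R\rangle_q. \tag{7}
$$
As a function of $x_B$, $U$ equals $\log(p_\theta^B/q^B)$ up to a constant. Therefore
$$
\langle U\rangle_{p^B}-\langle U\rangle_{q^B}=D(p^B\|q^B)+D(q^B\|p_\theta^B)-D(p^B\|p_\theta^B). \tag{8}
$$

We bound the first term by block factorization (Blanca et al., 2022, Theorem 1.7 of the arXiv version). That theorem concerns a spin system $q$ of bounded degree whose marginals are bounded below, and whose influence matrix has bounded largest eigenvalue, under all pinnings. It gives a constant $C_0$, depending only on these three bounds, such that
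$$
D(p\|q)\le C_0\sum_BD_B(p\|q)\quad\text{for all $p$ and all partitions.} \tag{9}
$$
The hypotheses hold here: the local fields are bounded, and (G) and (SM) bound the degree and the absolute row sums of the influence matrices. Combining Eqs. (5) and (7)–(9),
$$
(\delta,\langle\phi\rangle_p-\langle\phi\rangle_q)_w\ge \frac{D}{C_0}-e^{\lambda V(2L)}\sigma-\big|\langle\bar R\rangle_p-\langle\bar R\rangle_q\big|. \tag{10}
$$

Three more estimates are needed, proved in Appendices B–D. Write $\partial_uf=\frac12(f|_{x_u=1}-f|_{x_u=-1})$ and $\nabla f=(\partial_uf)_u$. The first estimate says that $p$ cannot be both close to $q$ and in local equilibrium for wrong couplings.

**Lemma 3.2.** *Under (G) alone, with $C$ depending only on $\lambda$ and $V(1)$,*
$$
\|A\|_F^2+\langle|\nabla U|^2\rangle_p\le C(D+\sigma).
$$

The second is a concentration inequality of a known type.

**Lemma 3.3.** *Assume (G) and (SM). For any function $f$, let $\mathcal G(f)^2=\langle|\nabla f|^2\rangle_q$ and $\mathcal H(f)=\max_x\|(\partial_u\partial_vf(x))_{u,v}\|_{\rm op}$. Then*
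$$
\mathrm{Var}_qf\le C\,\mathcal G(f)^2,\qquad |\langle f\rangle_p-\langle f\rangle_q|\le C\big(\mathcal G(f)\sqrt D+\mathcal H(f)D\big).
$$

For linear $f$ this gives $|\langle z\rangle_p|^2\le CD$. Put $\tilde h=\langle\nabla U\rangle_q=h-h^*+Ae$. Since $\langle\nabla U\rangle_p=\tilde h+A\langle z\rangle_p$, Lemma 3.2 yields
$$
|\tilde h|^2+\|A\|_F^2\le C(D+\sigma),\qquad |\delta|^2\le C(D+\sigma+\Delta^2). \tag{11}
$$

Next take $f=b\cdot\phi$ with $|b_a|\le2|\delta_a|$. Its Hessian is a constant matrix $B'$ with $\|B'\|_F\le C|\delta|$ and $\|B'\|_{\rm op}\le C\min(1,|\delta|)$. Its gradient is $(b_i)_i+B'e+B'z$, and the variance bound gives $\langle|B'z|^2\rangle_q\le C|\delta|^2$. Thus
$$
|\langle b\cdot\phi\rangle_p-\langle b\cdot\phi\rangle_q|\le C(|\delta|+\Delta)\sqrt D+C\min(1,|\delta|)\,D. \tag{12}
$$

The third estimate says that $\bar R$ is a boundary effect. Its contribution is small *relative to* $D+\sigma$, which is why no error proportional to $N$ survives.

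**Lemma 3.4.** *Assume (G), (SM) and $\eta_L\le1$. With $C$ independent of $L$,*
$$
|\langle\bar R\rangle_p-\langle\bar R\rangle_q|\le C\sqrt{\eta_L}\,(D+\sigma)+C\Delta\sqrt D.
$$

We arrive at the central inequality.

**Theorem 3.5.** *Assume (G) and (SM). There are weights $w_a\in[1,2]$ such that, for every $\theta\in\Theta_\lambda$ and every distribution $p$,*
$$
\big(\theta-\theta^*,\langle\phi\rangle_p-\langle\phi\rangle_{\mathcal D}\big)_w\ge c\big(|\theta-\theta^*|^2+D(p\|q)\big)-C\big(\sigma_\theta(p)+\Delta^2\big). \tag{13}
$$

*Proof.* Fix $L$ so large that $\eta_L\le1$ and the factor $C\sqrt{\eta_L}$ in Lemma 3.4 is at most $1/(2C_0)$. By Young's inequality, the right side of Eq. (10) is then at least $cD-C(\sigma+\Delta^2)$. By Eq. (11), half of the term $cD$ can be replaced by $c'|\delta|^2$, at the price of increasing $C$. Replacing $\langle\phi\rangle_q$ by $\langle\phi\rangle_{\mathcal D}$ costs at most $2|\delta|\Delta$, which Young's inequality absorbs again. ∎

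## 4 Convergence of the training

### 4.1 Results in the paramagnetic phase

We first remove $\sigma_\theta$ from Eq. (13) for the law $\bar p$ produced by the sampler. Under (R), $\bar p=\int\nu(k)p_k\,\mathrm dk$. Consider
$$
\Phi(k)=\langle U\rangle_{p_k}-\langle U\rangle_q-D(p_k\|q).
$$
It differs from $-D(p_k\|p_\theta)$ by a constant, so $\Phi'\ge\sigma_\theta(p_k)$ by Eq. (4). It satisfies $|\Phi|\le CN$. By Eq. (12), it also satisfies $|\Phi|\le C(|\delta|^2+\Delta^2+D(p_k\|q))$.

Write $\bar D=\int\nu\,D(p_k\|q)\,\mathrm dk$. Integration by parts and $|\nu'|\le\zeta\nu$ give
$$
\int\nu\,\sigma_\theta(p_k)\,\mathrm dk\le-\nu(0)\Phi(0)-\int\nu'\Phi\,\mathrm dk\le C\varepsilon_s+C\zeta\big(|\delta|^2+\Delta^2+\bar D\big).
$$
Now average Eq. (13) over $k$. If $\zeta\le\zeta_0$, for a small constant $\zeta_0=\zeta_0(\lambda,V,\kappa,\alpha)$, the terms in $\zeta|\delta|^2$ and $\zeta\bar D$ are absorbed. Since $\bar D\ge D(\bar p\|q)$ by convexity, we obtain
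$$
(\delta,\langle\phi\rangle_{\bar p}-\langle\phi\rangle_{\mathcal D})_w\ge c\big(|\delta|^2+D(\bar p\|q)\big)-C(\varepsilon_s+\Delta^2). \tag{14}
$$

Under (F), we use the Cramér–Rao argument behind the kinetic uncertainty relation (Di Terlizzi & Baiesi, 2019). The number $n$ of spin updates is Poisson with mean $Nk$. Hence $\dot p_k(x)=\mathbb E[(n/k-N)\mathbf 1_{X=x}]$, where $X$ is the final state. By Eq. (4) and Cauchy–Schwarz,
$$
\sigma_\theta(p_k)\le\sqrt{N/k}\;\big\langle\log^2(p_k/p_\theta)\big\rangle_{p_k}^{1/2}\le CN^{3/2}k^{-1/2}.
$$
Here we used $|\log p_\theta|\le CN$, and $\langle\log^2p\rangle_p\le CN^2$ for every law on $2^N$ states. So Eq. (14) also holds under (F).

It remains to handle the projection, which is Euclidean and ignores $w$. Appendix A shows that the margin $\theta^*\in\Theta_{\lambda/2}$ is enough: for every vector $y$,
$$
(y-\Pi y,\ \Pi y-\theta^*)_w\ge0,\qquad\text{hence}\qquad|\Pi y-\theta^*|_w\le|y-\theta^*|_w. \tag{15}
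$$
Put $\delta_t=\theta_t-\theta^*$ and $g_t=\phi(X_t)-\langle\phi\rangle_{\mathcal D}$. Since $|g_t|\le CN$, Eq. (15) gives
$$
|\delta_{t+1}|_w^2\le|\delta_t|_w^2-2\gamma(\delta_t,g_t)_w+C\gamma^2N^2. \tag{16}
$$

**Theorem 4.1.** *Assume (G) and (SM). Train the fully connected machine by Eq. (3), under rule (R) with $\zeta\le\zeta_0$ or under rule (F). For every $\theta_0\in\Theta_\lambda$, every initialization of the chains, and every $t$,*
$$
\mathbb E\Big[|\theta_t-\theta^*|^2+\|\bar p_t-q\|_{\rm TV}^2+\|p_{\theta_t}-q\|_{\rm TV}^2\Big]\le C\big(Ne^{-c\gamma t}+\gamma N^2+\varepsilon_s+\Delta^2\big).
$$

*Proof.* Condition on the past in Eq. (16) and apply Eq. (14), taking $c\le1$. This gives
$$
\mathbb E|\delta_{t+1}|_w^2\le(1-c\gamma)\,\mathbb E|\delta_t|_w^2+C\gamma(\varepsilon_s+\Delta^2+\gamma N^2).
$$
Since $|\delta_0|_w^2\le CN$, iteration proves the bound on the parameters.

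For the distributions, bound the left side of Eq. (14) from above by Eq. (12), with $b_a=w_a\delta_a$. For $D=D(\bar p\|q)$ we get
$$
cD\le C(|\delta|+\Delta)\sqrt D+C|\delta|D+2|\delta|\Delta+C(\varepsilon_s+\Delta^2).
$$
If $|\delta|$ is below a small constant $c_1$, this implies $D\le C(|\delta|^2+\varepsilon_s+\Delta^2)$, and Pinsker's inequality applies. Otherwise $\|\bar p-q\|_{\rm TV}^2\le1\le|\delta|^2/c_1^2$. The same argument treats $p_\theta$, using Eq. (13) with $\sigma_\theta(p_\theta)=0$. ∎

To make all three errors $O(\varepsilon)$, it therefore suffices to take $\nu\propto e^{-\zeta_0|k-K|}$ and
$$
K=O\big(\log(N/\varepsilon)\big),\qquad\gamma=\varepsilon^2/N^2,\qquad t=O\big(N^2\varepsilon^{-2}\log(N/\varepsilon)\big),\qquad M=N^2/\varepsilon^2.
$$
These are total errors, not errors per spin, and total variation controls all bounded observables at once. The order $\log N$ is already the mixing time of independent spins.

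The same inequality settles the fixed-point hypothesis of Agoritsas et al. (2023) for these data.

**Corollary 4.2.** *In the setting of Theorem 4.1, fix $p_0$. Every $\theta\in\Theta_\lambda$ with $\langle\phi\rangle_{\bar p}=\langle\phi\rangle_{\mathcal D}$ satisfies*
$$
|\theta-\theta^*|^2+D(\bar p\|q)\le C(\varepsilon_s+\Delta^2).
$$
*If $\varepsilon_s+\Delta^2\le c/N$, such a $\theta$ exists.*

*Proof.* The first claim follows from Eq. (14). For the second, the map $g(\theta)=\langle\phi\rangle_{\bar p}-\langle\phi\rangle_{\mathcal D}$ is continuous, so Brouwer's theorem gives a solution of $\theta=\Pi[\theta-g(\theta)]$. By Eq. (15), $(\delta,g)_w\le0$. Equation (14) then gives $\sqrt N|\delta|<\lambda/2$ when $c$ is small. Thus $\theta$ is interior to $\Theta_\lambda$, and $g(\theta)=0$. ∎

Persistent chains (Tieleman, 2008) are covered too, with a larger polynomial cost. The proof is in Appendix E.

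**Corollary 4.3.** *Assume (G) and (SM). Let $X_t$ be obtained from $X_{t-1}$ by one sweep with parameters $\theta_t$, starting anywhere. For all integers $t\ge n\ge1$,*
$$
\mathbb E|\theta_t-\theta^*|^2\le C\big(Ne^{-c\gamma(t-n)}+N^{3/2}n^{-1/2}+\gamma n^2N^{7/2}+\Delta^2\big).
$$

### 4.2 Results at the critical point

At $\beta_c$, (SM) fails and the relaxation time of the data model diverges with $N$. The weighted norm still works if errors are measured per spin. Let $\Delta_\infty=\max_a|\langle\phi_a\rangle_{\mathcal D}-\langle\phi_a\rangle_q|$.

**Theorem 4.4.** *Assume (G), and suppose that $|\mathrm{Cov}_q(x_i,x_j)|\le\omega(d(i,j))$ for a function $\omega\le1$ tending to zero. For every $\varepsilon>0$ there is $K=K(\varepsilon,\lambda,V,\omega)$, independent of $N$, with the following property. If the chain lengths are drawn independently from a density bounded by $1/K$, then for all $T\ge1$ and all initializations,*
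$$
\frac1{NT}\sum_{t<T}\mathbb E\Big[\|J_t-J^*\|_F^2+D(\bar p_t\|q)\Big]\le\varepsilon+C\Big(\Delta_\infty+\gamma N+\frac1{\gamma T}\Big),
$$
*where $C$ depends only on $\lambda$ and $V$.*

The proof replaces the conditional law $q^B$ by the marginal of $q$ on $B$; see Appendix F. The theorem applies to the critical zero-field ferromagnet in dimensions two and higher, because its spontaneous magnetization vanishes (Yang, 1952; Aizenman et al., 2015).

## 5 Conclusions

For spatially mixing lattice data, short-run training of the Boltzmann machine is a polynomial-time learning algorithm, even though its chains may be trapped during training. The mismatch between the dynamical and the equilibrium descriptions of the trained machine, identified by Agoritsas et al. (2023), is controlled as well. Under rule (R), its contribution to the error is exponentially small in $K$, at a rate independent of $N$.

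The results have limits. The constants grow very quickly with $\lambda$ and with the correlation length, so they do not explain quantitatively why a handful of sweeps works in small experiments. The logarithmic bound uses a randomized chain length, and for a fixed length we obtain only a polynomial bound. We have not treated data with long-range order, data on expander graphs, or machines with hidden units.

## Appendix A. The random partition and the projection

**Equation (6).** We use the construction of Calinescu et al. (2005). Draw $r$ uniformly from $[L,2L]$ and, independently, a uniform ordering of the sites. Assign each site to the first site within distance $r$ of it. The resulting blocks have size at most $V(2L)$.

The bound is trivial for $\ell>L$. For $\ell\le L$, let $v$ be the first site with $d(v,i)\le r+\ell$. If $d(v,i)\le r-\ell$, the whole ball of radius $\ell$ around $i$ is assigned to $v$. So this ball can be cut only if $|d(v,i)-r|\le\ell$.

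List the sites by increasing distance from $i$. For the $n$-th site to play the role of $v$, it must precede the $n-1$ earlier sites of the list in the random ordering, which has probability $1/n$. Independently, the condition on $r$ has probability at most $2\ell/L$. Summing over $n\le V(3L)$ gives Eq. (6).

**Equation (15).** Put $\theta=\Pi y$. The optimality conditions for the projection give $y-\theta=\sum_i\mu_is^{(i)}$. Here $\mu_i\ge0$ vanishes unless the $i$-th constraint in Eq. (2) is tight. The subgradient $s^{(i)}$ is supported on the indices $a\ni i$, where $|s_a^{(i)}|\le1$ and $s_a^{(i)}\theta_a=|\theta_a|$. For a tight constraint,
$$
(s^{(i)},\theta-\theta^*)_w\ge\sum_{a\ni i}|\theta_a|-2\sum_{a\ni i}|\theta_a^*|\ge\lambda-2\cdot\frac\lambda2=0.
$$
Summing over $i$ proves the first inequality. Expanding $|(y-\theta)+(\theta-\theta^*)|_w^2$ proves the second.

## Appendix B. Proof of Lemma 3.2

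Properly color $G$ with at most $V(1)$ colors, and let $S$ be a color class. Put $s_i=x_i-\tanh H_i^{\theta^*}$ for $i\in S$, and $s_i=0$ otherwise. Under $q^S$ these variables are independent, centered and bounded. For $i\in S$, their variances are at least $c$.

Let $v$ be a vector depending only on $x_{S^c}$, let $W$ be a matrix with $\|W\|_{\rm op}\le C$, and put
$$
Y=v\cdot s+s^TWs-\langle s^TWs\rangle_{q^S}.
$$
Hoeffding's lemma and the Hanson–Wright inequality (Rudelson & Vershynin, 2013) give
$$
\log\langle e^{\pm\tau Y}\rangle_{q^S}\le C\tau^2(|v|^2+\|W\|_F^2),\qquad 0<\tau\le c.
$$
We apply the entropy inequality $\langle f\rangle_{p'}\le D(p'\|q')+\log\langle e^f\rangle_{q'}$ to $p^S$ and $q^S$. Averaging and using $D_S\le D$ gives
$$
|\langle Y\rangle_p|\le C\tau\big(\langle|v|^2\rangle_p+\|W\|_F^2\big)+D/\tau. \tag{17}
$$

Let $A_S$ be $A$ with the columns outside $S$ set to zero. Then $\nabla U=y+A_Ss$, where $y$ depends only on $x_{S^c}$. Also $\langle|A_Ss|^2\rangle_{q^S}\ge c\|A_S\|_F^2$. Expand $|\nabla U|^2$ and apply Eq. (17) with $v=2A_S^Ty$, $W=A_S^TA_S$ and small $\tau$. Since $|v|\le4\lambda|y|$ and $\|W\|_F\le2\lambda\|A_S\|_F$, we get
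$$
\langle|y|^2\rangle_p+\|A_S\|_F^2\le C\big(\langle|\nabla U|^2\rangle_p+D\big). \tag{18}
$$

Next, $s\cdot\nabla U=y\cdot s+s^TA_Ss$ has mean zero under $q^S$, because $A$ has zero diagonal. By Eqs. (17) and (18),
$$
\langle s\cdot\nabla U\rangle_p\le C\tau\big(\langle|\nabla U|^2\rangle_p+D\big)+D/\tau. \tag{19}
$$

For a lower bound, note that $\partial_iU=H_i^\theta-H_i^{\theta^*}$ does not depend on $x_i$. So for $i\in S$,
$$
\begin{aligned}
\langle s_i\,\partial_iU\rangle_p&=\big\langle(\tanh H_i^\theta-\tanh H_i^{\theta^*})\,\partial_iU\big\rangle_p+\big\langle(\langle x_i\rangle_{p^i}-\tanh H_i^\theta)\,\partial_iU\big\rangle_p\\
&\ge c\langle(\partial_iU)^2\rangle_p-CD_{\{i\}}(p\|p_\theta).
\end{aligned}
$$
We used the bound on the local fields in the first term, and Pinsker's and Young's inequalities in the second.

Sum over all sites and compare with Eq. (19) summed over colors. For small $\tau$ this gives $\langle|\nabla U|^2\rangle_p\le C(D+\sigma)$. Summing Eq. (18) over colors then bounds $\|A\|_F^2$. ∎

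## Appendix C. Proof of Lemma 3.3

We combine arguments of Bobkov & Götze (1999) and Maurer (2006). Related inequalities appear in Götze et al. (2019) and Adamczak et al. (2019). Unlabeled averages are under $q$, $\mathrm{Ent}\,F=\langle F\log F\rangle-\langle F\rangle\log\langle F\rangle$, and $g^v$ denotes $g$ with spin $v$ flipped.

On a two-point space, $\mathrm{Ent}\,e^g\le\mathrm{Cov}(g,e^g)\le\langle e^g(g-g^v)_+^2\rangle$. Equation (9) with singleton blocks therefore gives
$$
\mathrm{Ent}\,e^g\le C_0\Big\langle e^g\sum_v(g-g^v)_+^2\Big\rangle. \tag{20}
$$
Taking $g=\tau f$ and $\tau\to0$ proves the variance bound.

Let $Z=|\nabla f|^2$, so that $\langle Z\rangle=\mathcal G^2$. By convexity of the squared norm,
$$
Z-Z^v\le4x_v\sum_u(\partial_v\partial_uf)\,\partial_uf,\qquad\text{so}\qquad\sum_v(Z-Z^v)_+^2\le16\mathcal H^2Z.
$$
Put $\psi(s)=\log\langle e^{sZ}\rangle$. Equation (20) gives $(\psi/s)'\le16C_0\mathcal H^2\psi'$. Integrating, we find $\psi(s)\le2s\mathcal G^2$ whenever $0\le s\le1/(32C_0\mathcal H^2)$.

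Now apply Eq. (20) to $g=\tau f$, followed by the entropy inequality:
$$
2\,\mathrm{Ent}\,e^{\tau f}\le\langle8C_0\tau^2Z\,e^{\tau f}\rangle\le\mathrm{Ent}\,e^{\tau f}+\langle e^{\tau f}\rangle\,\psi(8C_0\tau^2).
$$
Thus $\mathrm{Ent}\,e^{\tau f}\le16C_0\tau^2\mathcal G^2\langle e^{\tau f}\rangle$ for $0<\tau\le\tau_0=1/(16C_0\mathcal H)$. Herbst's integration gives $\log\langle e^{\tau(f-\langle f\rangle)}\rangle\le16C_0\tau^2\mathcal G^2$. The same holds for $-f$, so
$$
|\langle f\rangle_p-\langle f\rangle_q|\le D/\tau+16C_0\tau\mathcal G^2.
$$
Choosing $\tau=\min(\sqrt D/\mathcal G,\tau_0)$ completes the proof. ∎

## Appendix D. Proof of Lemma 3.4

**Localized functions.** Put $\Gamma_{ui}=e^{-\alpha d(u,i)/12}$. By (G), this symmetric matrix has bounded row sums, and hence bounded operator norm. Call $f$ *localized at $i$* if $\langle f\rangle_q=0$ and $\|\partial_uf\|_\infty\le\Gamma_{ui}^2$ for all $u$. Such a function satisfies
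$$
\|f\|_\infty\le C,\qquad\|\partial_u\partial_vf\|_\infty\le\min(\Gamma_{ui}^2,\Gamma_{vi}^2)\le\Gamma_{ui}\Gamma_{vi}.
$$
For any function $Q$, write $\mathcal S_u(Q)=\sum_v\|\partial_u\partial_vQ\|_\infty$. Then $\mathcal H(Q)\le\max_u\mathcal S_u(Q)$.

Let $f_i$ and $g_i$ be localized at $i$. For $Q=\sum_ib_if_i$, the definitions give
$$
\mathcal G(Q)\le C|b|,\qquad\mathcal S_u(Q)\le C\sum_i\Gamma_{ui}|b_i|. \tag{21}
$$
For $Q=\sum_{i,j}W_{ij}f_ig_j$, we claim that
$$
\mathcal G(Q)\le C\|W\|_F,\qquad\mathcal S_u(Q)\le C\sum_{i,j}|W_{ij}|(\Gamma_{ui}+\Gamma_{uj}). \tag{22}
$$

The product rule is $\partial_u(fg)=(\partial_uf)[g]_u+[f]_u(\partial_ug)$, where $[\cdot]_u$ is the uniform average over $x_u=\pm1$. Applying it twice gives
$$
\|\partial_u\partial_v(f_ig_j)\|_\infty\le C(\Gamma_{ui}+\Gamma_{uj})(\Gamma_{vi}+\Gamma_{vj}),
$$
which proves the second bound in Eq. (22).

For the first, the variance bound of Lemma 3.3 and Eq. (21) give $\|\sum_jW_{ij}g_j\|_{L^2(q)}\le C|W_{i\cdot}|$, and likewise for columns. The operation $[\cdot]_u$ is bounded on $L^2(q)$, because one flip changes $q$ by a bounded factor. Hence
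$$
\|\partial_uQ\|_{L^2(q)}\le C\sum_i\Gamma_{ui}\big(|W_{i\cdot}|+|W_{\cdot i}|\big).
$$
Squaring and summing over $u$ proves the claim.

**Decomposition of $R$.** Fix a partition, and write $i\sim j$ if $i$ and $j$ share a block. Define
$$
r_i=\langle z_i\rangle_{q^{B(i)}},\qquad c_{ij}=\mathrm{Cov}_{q^{B(i)}}(x_i,x_j)\quad(i\sim j).
$$
Inserting $\phi_i=z_i+e_i$ into $T_B$ gives $R=\text{const}+R_0+R_1$, where
$$
R_0=\sum_i\tilde h_ir_i+\frac12\sum_{i\sim j}A_{ij}(c_{ij}+r_ir_j)+\sum_{i\not\sim j}A_{ij}r_iz_j,\qquad R_1=\sum_{i\not\sim j}A_{ij}e_iz_j.
$$
The sums run over ordered pairs. The function $R_1$ is linear, with a coefficient vector of norm at most $2\lambda\Delta$. Its contribution is therefore at most $C\Delta\sqrt D$.

Put $\rho_i=\max_{u\notin B(i)}\Gamma_{ui}^2$, with $\rho_i=0$ if there is only one block. The functions $r_i$ and $c_{ij}$ depend only on spins $u\notin B(i)$. By (SM), $|\partial_ur_i|\le\kappa\rho_i\Gamma_{ui}^2$. So $r_i$ is $C\rho_i$ times a function localized at $i$. The function $z_j$ is localized at $j$.

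For $c_{ij}$, (SM) gives two bounds. First, $|c_{ij}|\le\kappa e^{-\alpha d(i,j)}$. Second, applying (SM) to $x_i$, and then to $x_j$ given $x_i$, yields
$$
|\partial_uc_{ij}|\le Ce^{-\alpha\min(d(u,i),d(u,j))}.
$$
By the triangle inequality, the larger of $d(i,j)$ and $\min(d(u,i),d(u,j))$ is at least $(d(i,j)+d(u,i))/3$. Hence
$$
|\partial_uc_{ij}|\le C\rho_i\Gamma_{ui}^2\Gamma_{ij}.
$$

Up to a constant, the terms $\tilde h_ir_i+\frac12\sum_{j\sim i}A_{ij}c_{ij}$ thus form a sum of type (21), with $|b_i|\le C\rho_i(|\tilde h_i|+|A_{i\cdot}|)$. The other terms of $R_0$ form two sums of type (22), with $|W_{ij}|\le C\rho_i|A_{ij}|$.

**Averaging over partitions.** By Eq. (6),
$$
\mathbb E_{\mathcal B}\rho_i^2\le\mathbb E_{\mathcal B}\rho_i\le\sum_{\ell\ge1}e^{-\alpha\ell/6}\ell\,\eta_L\le C\eta_L.
$$
Both $\mathcal G^2$ and $\mathcal S_u$ are convex. Moreover, $|\tilde h_i|$ and the absolute row and column sums of $A$ are bounded. For $\bar R_0=\mathbb E_{\mathcal B}R_0$, Eqs. (21), (22) and (11) therefore give
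$$
\mathcal G(\bar R_0)^2\le C\eta_L\big(|\tilde h|^2+\|A\|_F^2\big)\le C\eta_L(D+\sigma),\qquad\mathcal H(\bar R_0)\le C\eta_L.
$$
By Lemma 3.3, the contribution of $\bar R_0$ is at most $C\sqrt{\eta_L}(D+\sigma)$. None of the constants depends on $L$. ∎

## Appendix E. Proof of Corollary 4.3

Let $s=t-n+1$, and condition on the history up to $(\theta_s,X_{s-1})$. During the next $n$ sweeps the parameters move by at most $C\gamma nN$, so each local field changes by at most $C\gamma nN^{3/2}$.

Couple the chain with one whose parameters are frozen at $\theta_s$. There are $nN$ spin updates on average, so the coupling fails with probability at most $C\gamma n^2N^{5/2}$. On that event we use $|(\delta_s,g_t)_w|\le CN$, which holds for any sample. Replacing $\delta_t$ by $\delta_s$, in $(\delta_t,g_t)_w$ or in $|\delta_t|^2$, costs at most $C\gamma nN^2$.

Equation (14) under (F) with $k=n$, applied to the frozen chain, now gives
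$$
\mathbb E(\delta_t,g_t)_w\ge c\,\mathbb E|\delta_t|^2-C\big(N^{3/2}n^{-1/2}+\gamma n^2N^{7/2}+\Delta^2\big).
$$
Insert this into Eq. (16) and iterate from time $n$. ∎

## Appendix F. Proof of Theorem 4.4

Let $q_B$ be the marginal of $q$ on $B$, and put $\chi_B=\sum_{i\in B,\,j\notin B}|J_{ij}^*|$. The laws $q^B$ for any two boundary conditions have log-ratio at most $4\chi_B$ in absolute value, and so do any two mixtures of these laws. Hence $|\log(q^B/q_B)|\le4\chi_B$. Revealing the blocks one at a time also gives $|\log(q/\bigotimes_Bq_B)|\le4\sum_B\chi_B$.

The computation of Eq. (8), with $q_B$ in place of $q^B$, yields
$$
\langle U\rangle_{p^B}-\langle U\rangle_{q_B}\ge D(p^B\|q_B)-D(p^B\|p_\theta^B)-8\chi_B.
$$
Since conditioning reduces entropy,
$$
\sum_B\big\langle D(p^B\|q_B)\big\rangle_p\ge D\Big(p\,\Big\|\bigotimes_Bq_B\Big)\ge D-4\sum_B\chi_B.
$$
The analogue of Eq. (7) is
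$$
\langle T_B\rangle_p-\langle T_B\rangle_q=\big\langle\langle U\rangle_{p^B}-\langle U\rangle_{q_B}\big\rangle_p+\sum_{i\in B,\,j\notin B}A_{ij}\big(e_i\langle z_j\rangle_p-\mathrm{Cov}_q(x_i,x_j)\big).
$$

By Eq. (6), two sites at distance $\ell$ are separated with probability at most $\min(1,\ell\eta_L)$. Put $\omega_L=\sup_\ell\omega(\ell)\min(1,\ell\eta_L)$, which tends to zero as $L\to\infty$. Sum over blocks and average over partitions. Using Lemma 3.1, $|e_i|\le\Delta_\infty$ and $\sum_a|\delta_a|\le CN$, we obtain
$$
(\delta,\langle\phi\rangle_p-\langle\phi\rangle_{\mathcal D})_w\ge D-e^{\lambda V(2L)}\sigma-CN(\eta_L+\omega_L+\Delta_\infty).
$$

By Lemma 3.2, $D\ge c(D+\|A\|_F^2)-\sigma$. Apply these bounds to $p=p_k$ and average over $k$. Equation (4) gives $\int\nu\,\sigma_\theta(p_k)\,\mathrm dk\le CN/K$, and convexity bounds $D(\bar p\|q)$ by the average of $D(p_k\|q)$. Thus
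$$
c\,\mathbb E\big[\|J_t-J^*\|_F^2+D(\bar p_t\|q)\big]\le\mathbb E(\delta_t,g_t)_w+CN\Big(\eta_L+\omega_L+\Delta_\infty+\frac{e^{\lambda V(2L)}}K\Big).
$$
Telescoping Eq. (16), which does not use (SM), gives
$$
\sum_{t<T}\mathbb E(\delta_t,g_t)_w\le CN/\gamma+C\gamma N^2T.
$$
Choosing first $L$ and then $K$ large completes the proof. ∎
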